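\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{problem}{Problem $\mathbf{(P)}$}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title[Removing a small time delay]{Removing a small time delay from variational problems of Herglotz type, with an application to the weakly relativistic Wheeler--Feynman two-body problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider smooth variational problems of Herglotz type with a small delay in positions and velocities, under nondegeneracy conditions of Legendre type. In any bounded region of the state space, the slowly varying extremals defined for all time are, after a change of variables, exactly those of a Herglotz problem without delay. On finite intervals the reduced equation holds up to an error that is exponentially small away from the ends. For these extremals we obtain the DuBois--Reymond condition, and Noether's theorem for symmetries acting on time by translation, without the extra hypotheses of Santos, Martins and Torres. Apart from the Herglotz integrating factor, the conserved quantities depend only on the present state.

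The method also applies to two point charges in three-dimensional Wheeler--Feynman electrodynamics. For every compact set of initial positions and velocities whose Newtonian orbits are collision free, and every sufficiently large speed of light, we obtain solutions for all time, unique among weakly relativistic solutions. They include scattering orbits and noncircular bound orbits.
\end{abstract}

\maketitle

\section{Introduction}

In the variational principle of Herglotz \cite{Herglotz}, the action $z$ solves a differential equation $\dot z=L(t,x,\dot x,z)$, and one extremizes its final value. The extremals can describe dissipative motion, but symmetries still produce conservation laws. Georgieva and Guenther \cite{GG} showed that each symmetry gives a function of the state whose product with an integrating factor is constant.

Following the work of Frederico and Torres \cite{FT} on integral functionals, Santos, Martins and Torres \cite{SMT} introduced a delay $\tau>0$ into this principle.

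\begin{problem}
Given $x$ on $[a-\tau,a]$ and the values $x(b)$ and $z(a)$, find $x:[a-\tau,b]\to\R^n$ extremizing $z(b)$, where
\begin{equation}\label{eq:z}
\dot z(t)=L\bigl(t,x(t),\dot x(t),x(t-\tau),\dot x(t-\tau),z(t)\bigr).
\end{equation}
\end{problem}

We call the arguments of $L$ $(t,x,v,y,u,z)$, denote partial derivatives by subscripts, and write $[t]$ for the list of arguments in \eqref{eq:z}. The DuBois--Reymond condition and the Noether theorem of \cite{SMT} apply to extremals satisfying additional equations, among them
\begin{equation}\label{eq:extra}
L_y[t+\tau]\cdot\dot x(t)+L_u[t+\tau]\cdot\ddot x(t)=0 .
\end{equation}
This is restrictive however small $\tau$ is: for $L=v^2/2-xy$ it says $x(t+\tau)\dot x(t)=0$. The general Noether theorem of Dorodnitsyn, Kozlov and Meleshko \cite[Theorem 7.2]{DKM} also requires an additional relation along the solution. The approach of \cite{SMT2} passes to a control problem whose dimension grows like $(b-a)/\tau$. One can instead add to the conserved quantity an integral over a segment of the trajectory \cite{DS,LV,BS}. Such a quantity is no longer a function on a finite-dimensional state space, and by itself it gives neither existence nor confinement of trajectories.

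The main goal of this paper is to show that a small delay can be removed exactly, keeping both the variational structure and the conservation laws. Put $L_0(t,x,v,z)=L(t,x,v,x,v,z)$. In Sections \ref{sec:review} and \ref{sec:main} we assume:
\begin{description}
\item[$(H1)$] $L$ is $C^\infty$, and periodic in $t$ or independent of $t$;
\item[$(H2)$] for all $(t,x,z)$, the map $v\mapsto\partial_vL_0(t,x,v,z)$ is a diffeomorphism of $\R^n$;
\item[$(H3)$] at each point $(t,x,v,x,v,z)$ and for each real $\theta$, the matrix
\[
\mathcal S(\theta)=L_{vv}+L_{uu}+L_{vu}e^{-i\theta}+L_{uv}e^{i\theta}
\]
is invertible.
\end{description}
Periodicity serves only to make estimates uniform in $t$. Hypothesis $(H3)$ holds if the Hessian of $L$ in $(v,u)$ is positive definite, and it follows from $(H2)$ if $L$ does not depend on $u$. The coupling between present and delayed velocities need not be small.

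Our application concerns a classical Lagrangian with delay, that of Fokker \cite{Fokker} and Wheeler and Feynman \cite{WF} for point charges. Schild \cite{Schild} found circular solutions of the two-body problem. Global existence theorems are known for repelling charges on a line \cite{Driver79,BDDH}. In three dimensions, Bauer, Deckert and D\"urr \cite{BDD} obtained conditional solutions for extended charges, and Gimeno, de la Llave and Yang \cite{GLY} proved persistence of uniformly hyperbolic orbits, a class that does not contain Kepler ellipses. We prove global existence, and uniqueness among weakly relativistic solutions, for open sets of initial data of two point charges in three dimensions. We know of no earlier proof of this, nor of the existence of open families of noncircular bound orbits.

Several ingredients have a history. Finite-dimensional reduction of retarded equations with small delay goes back to Ryabov; see \cite{Driver68,Chicone}. Iteration towards instantaneous equations of motion was studied for the relativistic two-body problem by Zhdanov \cite{Zhdanov}. Contraction in a weak norm on a set bounded in a strong norm is used for state-dependent delays in \cite{GLY}. Hamiltonian reductions of Fokker actions as formal power series are due to Kerner \cite{Kerner}; see also \cite{JLM}. Bakker and Scheel \cite{BS} obtained Hamiltonian structures on centre manifolds of nonlocal equations near an equilibrium. Here the reduction is exact, holds on an arbitrary bounded region, and allows both delayed velocities and dependence on the action.

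The paper is organized as follows. Section \ref{sec:review} reviews the Euler--Lagrange equations and the variational identity with memory. Section \ref{sec:main} contains the reduction to an ordinary differential equation (Theorem \ref{thm:ode}), the construction of a Lagrangian without delay (Theorem \ref{thm:remove}), and the conservation laws (Theorem \ref{thm:noether}). Section \ref{sec:ex} treats the example of \cite{SMT} and the two-body problem (Theorem \ref{thm:wf}).

\section{Review of the Euler--Lagrange equations and of the variational identity with memory}\label{sec:review}

Let $v=V(t,x,p,z)$ be the inverse of $p=\partial_vL_0(t,x,v,z)$. The Herglotz equations for $L_0$ say that $Y=(t,x,p,z)$ is an integral curve of
\begin{equation}\label{eq:F0}
F_0=\bigl(1,\ V,\ \partial_xL_0+p\,\partial_zL_0,\ L_0\bigr),
\end{equation}
where $L_0$ and its derivatives are evaluated at $v=V$.

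With delay, let $\lambda$ be a positive solution of $\dot\lambda=-L_z[t]\lambda$, and put
\[
\varrho(t)=\frac{\lambda(t+\tau)}{\lambda(t)}=\exp\Bigl(-\int_t^{t+\tau}L_z[s]\,ds\Bigr).
\]

\begin{definition}[Extremal and state]
An extremal on an interval $I$ is a pair of locally Lipschitz functions, $x$ on $I+[-\tau,\tau]$ and $z$ on $I+[0,\tau]$, satisfying \eqref{eq:z} almost everywhere, for which there is a locally Lipschitz $p$ with
\begin{equation}\label{eq:EL}
p=L_v[t]+\varrho L_u[t+\tau],\qquad
\dot p=L_x[t]+\varrho L_y[t+\tau]+L_z[t]\,p
\end{equation}
almost everywhere on $I$. Its state is $Y(t)=(t,x(t),p(t),z(t))$.
\end{definition}

Equations \eqref{eq:EL} are the Euler--Lagrange equations of \cite{SMT} for problem $(P)$ on $[a,b-\tau]$. We allow discontinuous velocities, since delayed velocities propagate corners from the endpoints.

The next identity is the Herglotz version of the known formula with memory \cite{DS,LV}. We state it for several variable delays, as needed in Section \ref{sec:ex}. Suppose that, along a given trajectory, the variation of the Lagrangian under variations $\eta$ of $x$ and $\zeta$ of $z$ is
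\[
\rho\zeta+\sum_i g_i,\qquad g_i(t)=a_i(t)\cdot\eta(\theta_i(t))+b_i(t)\cdot\dot\eta(\theta_i(t)).
\]
Here the coefficients are continuous and the finitely many $\theta_i$ are $C^1$ with $\dot\theta_i>0$. Let $\psi_i=\theta_i^{-1}$ and $\dot\lambda=-\rho\lambda$. Changing variables in $\int\lambda g_i$ shows that stationarity of the final action under compactly supported $\eta$ means
\begin{equation}\label{eq:ELgen}
\frac{d}{dt}(\lambda p)=\sum_i\dot\psi_i\,(\lambda a_i)\circ\psi_i,
\qquad\text{where}\quad \lambda p=\sum_i\dot\psi_i\,(\lambda b_i)\circ\psi_i .
\end{equation}
For $\theta_0(t)=t$ and $\theta_1(t)=t-\tau$ this is \eqref{eq:EL}.

\begin{lemma}[Variational identity with memory]\label{lem:memory}
Assume \eqref{eq:ELgen}. For $C^1$ functions $\eta,\zeta$, put
\begin{equation}\label{eq:alpha}
\alpha(t)=\zeta(t)-p(t)\cdot\eta(t)+\frac1{\lambda(t)}\sum_i\int_t^{\psi_i(t)}\lambda g_i\,ds .
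\end{equation}
Then $\frac{d}{dt}(\lambda\alpha)=\lambda\bigl(\dot\zeta-\rho\zeta-\sum_ig_i\bigr)$.
\end{lemma}

\begin{proof}
Differentiate $\lambda\alpha$. By \eqref{eq:ELgen}, the upper limits of the integrals contribute $\frac d{dt}(\lambda p\cdot\eta)$. The lower limits contribute $-\lambda\sum_i g_i$.
\end{proof}

\section{Main results}\label{sec:main}

We begin with a reduction lemma covering both of our problems. We write $\|\cdot\|_k$ for the $C^k$ norm. Constants $C$ do not depend on $\tau$, which is always sufficiently small.

Let $K\subset\R^\ell$ be closed, and let $\Omega$ be an open set containing a neighbourhood of $K$ of fixed positive radius. Let $F_0$ be a vector field on $\R^\ell$. For a Lipschitz curve $Y$ put $e_Y=\dot Y-F_0(Y)$, and consider
\begin{equation}\label{eq:abstract}
\sum_{j=-1}^1A_j(Y(t))\,e_Y(t+j\tau)=\mathcal N_\tau[Y](t).
\end{equation}
The right side depends only on the restriction of $Y(t+\cdot)$ to $[-b_0\tau,b_0\tau]$, for a fixed $b_0\ge1$. We call $[t-b_0\tau,t+b_0\tau]$ the window of $t$. The right side is defined when $Y(t)\in\Omega$ and $|e_Y|\le1$ on the window. For a vector field $F$, let $N_F(Y_0)$ be its value at $t=0$ on the integral curve of $F$ starting at $Y_0$. Assume:
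\begin{description}
\item[$(A1)$] $F_0$ on $\R^\ell$ and the $A_j$ on $\Omega$ are bounded with all their derivatives, and $(\sum_jA_je^{ij\theta})^{-1}$ exists and is bounded on $\Omega\times\R$.
\item[$(A2)$] If $k\ge1$ and $\|F-F_0\|_k\le d\le1$, then $\|N_F\|_{C^k(\Omega)}\le C_k(\tau+d^2)$.
\item[$(A3)$] Let $\|F-F_0\|_1\le d\le1$ and $|e_Y|\le d$. If $\tilde Y$ is the integral curve of $F$ with $\tilde Y(t)=Y(t)\in\Omega$, then
\[
|\mathcal N_\tau[Y](t)-\mathcal N_\tau[\tilde Y](t)|\le C(\tau+d)\esssup_{|s-t|\le b_0\tau}|\dot Y(s)-\dot{\tilde Y}(s)| .
\]
This holds for almost every $t$, and for every $t$ if $Y$ is $C^1$.
\end{description}

\begin{lemma}[Reduction]\label{lem:reduction}
Assume $(A1)$--$(A3)$ and fix $k\ge1$. There are $d_0,\mu,C>0$ such that, for all small $\tau$, there is a $C^k$ vector field $F$ with $\|F-F_0\|_k\le C\tau$ and the following properties.
\begin{enumerate}
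\item[(a)] Integral curves of $F$ satisfy \eqref{eq:abstract} whenever $Y(t)\in K$.
\item[(b)] Let $Y:I\to K$ be Lipschitz with $|e_Y|\le d_0$, and let it satisfy \eqref{eq:abstract} at almost every $t$ whose window lies in $I$. Then, almost everywhere,
\begin{equation}\label{eq:exp}
|\dot Y(t)-F(Y(t))|\le C\omega_I(t),\qquad \omega_I(t):=e^{-\mu\dist(t,\R\setminus I)/\tau}.
\end{equation}
In particular, $\dot Y=F(Y)$ if $I=\R$.
\item[(c)] $F$ is invariant under every isometry of $\R^\ell$ under which $K$, $\Omega$, $F_0$, $A_j$ and $\mathcal N_\tau$ are invariant.
\end{enumerate}
\end{lemma}

\begin{proof}
By $(A1)$, the inverse of $\sum A_je^{ij\theta}$ extends holomorphically to a fixed strip around the real axis, with bounded derivatives in $Y$. Its Fourier coefficients $G_j(Y)$ are real matrices, and for some $\mu>0$,
\begin{equation}\label{eq:G}
\|G_j\|_{C^{k+2}(\Omega)}\le Ce^{-2\mu|j|},\qquad
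\sum_iA_iG_{j-i}=\sum_iG_{j-i}A_i=\delta_{j0}\,\mathrm{Id}.
\end{equation}

\emph{Construction of $F$.} Take $\chi$ with bounded derivatives, equal to $1$ on $K$ and supported in $\Omega$, by radially mollifying the indicator of a neighbourhood of $K$. Extend $\chi G_j$ by zero. For a vector field $f$, let $\varphi_s$ be the flow of $F_0+f$, and define
\begin{align*}
\Pi_fh&=\sum_{j\in\mathbb Z}\chi G_j\;h\circ\varphi_{j\tau},\\
E_fh&=\sum_{i=-1}^1\sum_{j\in\mathbb Z}A_i\bigl((\chi G_j)\circ\varphi_{i\tau}-\chi G_j\bigr)\,h\circ\varphi_{(i+j)\tau}.
\end{align*}
By \eqref{eq:G}, on $\Omega$ we have
\begin{equation}\label{eq:parametrix}
\sum_iA_i\,(\Pi_fh)\circ\varphi_{i\tau}=\chi h+E_fh .
\end{equation}
If $\|f\|_{k+1},\|\tilde f\|_{k+1}\le1$, Gronwall's inequality gives
\[
\|\varphi_s-\mathrm{id}\|_{k+1}\le C|s|e^{C|s|},\qquad
\|\varphi_s-\tilde\varphi_s\|_0\le|s|e^{C|s|}\|f-\tilde f\|_0 .
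\]
For small $\tau$, the decay in \eqref{eq:G} dominates the factors $e^{C|j|\tau}$. Therefore
\[
\|\Pi_fh\|_{k+1}\le C\|h\|_{k+1},\qquad \|E_fh\|_{k+1}\le C\tau\|h\|_{k+1},
\]
and, if $\|h\|_1,\|\tilde h\|_1\le1$,
\begin{align*}
\|\Pi_fh-\Pi_{\tilde f}\tilde h\|_0&\le C\|h-\tilde h\|_0+C\tau\|f-\tilde f\|_0,\\
\|E_fh-E_{\tilde f}\tilde h\|_0&\le C\tau\bigl(\|h-\tilde h\|_0+\|f-\tilde f\|_0\bigr).
\end{align*}
The last two estimates use only $C^1$ bounds.

On the set $\|f\|_{k+1},\|h\|_{k+1}\le\tau^{2/3}$ consider the map $(f,h)\mapsto(f^*,h^*)$ given by
\[
h^*=\chi\,(N_{F_0+f}-E_fh),\qquad f^*=\Pi_fh^* .
\]
By $(A2)$, $\|f^*\|_{k+1}+\|h^*\|_{k+1}\le C\tau$, so the set is mapped into itself. By $(A3)$ and Gronwall's inequality,
\[
\|N_{F_0+f}-N_{F_0+\tilde f}\|_0\le C\tau^{2/3}\|f-\tilde f\|_0 .
\]
Thus the map contracts the uniform norm by a factor $C\tau^{2/3}$. The iterates of $(0,0)$ converge uniformly and are bounded in $C^{k+1}$. They therefore converge in $C^k$ to a fixed point $(f,h)$ with $\|f\|_k\le C\tau$.

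Put $F=F_0+f$. On $K$, identity \eqref{eq:parametrix} becomes $\sum_iA_i\,f\circ\varphi_{i\tau}=N_F$, which is (a). Each step of the construction respects the isometries in (c).

\emph{Proof of \textup{(b)}.} By exhaustion we may take $I$ bounded. Put $w=\dot Y-F(Y)$ on $I$ and $w=0$ elsewhere. Let $\bar w(t)$ be the essential supremum of $|w|$ on the window of $t$.

Suppose that this window lies in $I$, and let $\tilde Y$ be the integral curve of $F$ with $\tilde Y(t)=Y(t)$. On the window,
\begin{equation}\label{eq:compare}
|Y-\tilde Y|\le C\tau\bar w(t),\qquad
|\dot Y-\dot{\tilde Y}|\le C\bar w(t),\qquad
|e_Y-e_{\tilde Y}-w|\le C\tau\bar w(t).
\end{equation}
Both curves satisfy \eqref{eq:abstract} at $t$. Subtracting and using $(A3)$,
\[
\Bigl|\sum_jA_j(Y(t))\,w(t+j\tau)\Bigr|\le C(d_0+\tau)\bar w(t).
\]

Fix $t_0\in I$ and set $\gamma(t)=\sum_jA_j(Y(t_0))w(t+j\tau)$. If the window of $t$ lies in $I$, then
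\[
|\gamma(t)|\le C(d_0+\tau+|t-t_0|)\,\bar w(t).
\]
Otherwise $\omega_I(t)\ge e^{-\mu b_0}$, so $|\gamma(t)|\le C\omega_I(t)$. The number $M=\esssup|w|/\omega_I$ is finite, and $\omega_I(t+s)\le e^{\mu|s|/\tau}\omega_I(t)$. By \eqref{eq:G}, for almost every $t_0$,
\begin{align*}
|w(t_0)|&=\Bigl|\sum_jG_j(Y(t_0))\,\gamma(t_0+j\tau)\Bigr|\\
&\le C\omega_I(t_0)\sum_je^{-\mu|j|}\bigl(1+(d_0+\tau+|j|\tau)M\bigr).
\end{align*}
Hence $M\le C+C(d_0+\tau)M$, with $C$ independent of $I$ and $d_0$. For small $d_0$ and $\tau$ this gives $M\le2C$.
\end{proof}

We return to problem $(P)$, with $F_0$ given by \eqref{eq:F0}. Fix an integer $k\ge2$, an arbitrarily large box
\[
B=\{(x,p,z):|x|,|p|,|z|\le R_0\},\qquad K=\R\times B,
\]
and a number $R>\sup_K|V|$. If $L$ does not depend on $z$, the bound on $z$ may be omitted from $B$.

\begin{theorem}[Reduction to an ordinary differential equation]\label{thm:ode}
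Assume $(H1)$--$(H3)$. There are $\tau_0,\delta,\mu,C>0$ such that for $0<\tau\le\tau_0$ there is a $C^k$ vector field $F$ near $K$, with $\|F-F_0\|_k\le C\tau$, for which the following hold.
\begin{enumerate}
\item[(a)] Every integral curve of $F$ in $K$ is the state of an extremal satisfying
\begin{equation}\label{eq:slow}
|\dot x|\le R,\qquad |\dot x(t\pm\tau)-\dot x(t)|\le\delta .
\end{equation}
\item[(b)] Every extremal on an interval $I$ that has its state in $K$ and satisfies \eqref{eq:slow} almost everywhere obeys \eqref{eq:exp}. If $I=\R$, its state is an integral curve of $F$.
\item[(c)] If the Hessian of $L$ in $(v,u)$ is everywhere positive definite, the second inequality in \eqref{eq:slow} can be omitted in \textup{(b)}.
\end{enumerate}
\end{theorem}

\begin{proof}
Regard $\dot t=1$, \eqref{eq:z} and \eqref{eq:EL} as equations for $Y$, and substitute
\[
\dot Y(t+j\tau)=F_0(Y(t+j\tau))+e_j,\qquad j=-1,0,1 .
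\]
They take the form $\mathcal G(Y(t),e_{-1},e_0,e_1,o)=0$, where $\mathcal G$ is smooth, $\mathcal G(Y,0,0,0,0)=0$, and
\[
o=\Bigl(Y(t-\tau)-Y(t),\ Y(t+\tau)-Y(t),\ \int_t^{t+\tau}L_z[s]\,ds\Bigr).
\]
Let $A_j=\partial_{e_j}\mathcal G(Y,0,0,0,0)$. The matrix $\sum A_je^{ij\theta}$ is block triangular, with diagonal blocks $1,\mathcal S(\theta),\mathrm{Id},1$. Thus $(A1)$ holds over any box, once $F_0$ is cut off outside a larger one.

Set $\mathcal N_\tau=\sum A_je_j-\mathcal G$. By Taylor's formula, this is the sum of a quadratic expression in the $e_j$ and a linear expression in $o$, both with smooth coefficients depending on $(Y,e,o)$. Along the flow of a field with $\|F-F_0\|_l\le d\le 1$, the $e_j$ are $O(d)$ and $o$ is $O(\tau)$ in $C^l$, as functions of the initial point. This gives $(A2)$. For two curves through the same point, the $e_j$ differ by at most $C\esssup|\dot Y-\dot{\tilde Y}|$, and $o$ by at most $C\tau\esssup|\dot Y-\dot{\tilde Y}|$. This gives $(A3)$.

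Lemma \ref{lem:reduction}, applied to a box larger than $B$, now gives (a). Under \eqref{eq:slow}, the first equation in \eqref{eq:EL} gives $p=\partial_vL_0(t,x,\dot x,z)+O(\delta+\tau)$, so $\dot x=V(Y)+O(\delta+\tau)$. The other equations then give $e_Y=O(\delta+\tau)$. This proves (b) for small $\delta$.

For (c), let $t_j=t+j\tau$ and $w_j=\dot x(t_{j+1})-\dot x(t_j)$. The mean value formula gives
\[
(L_v,L_u)[t_{j+1}]-(L_v,L_u)[t_j]=H_j(w_j,w_{j-1})+O(\tau),
\]
where the $H_j$ are symmetric with spectra in a fixed interval $[\gamma_0,\gamma_1]\subset(0,\infty)$. Also $\varrho=1+O(\tau)$ and $p(t_{j+1})-p(t_j)=O(\tau)$. Subtracting consecutive instances of the first equation in \eqref{eq:EL} yields $(\mathcal Hw)_j=O(\tau)$, where $\mathcal H$ is the block tridiagonal matrix of the quadratic form
\[
\sum_jH_j(w_j,w_{j-1})\cdot(w_j,w_{j-1}).
\]
Suppose that $\dist(t,\R\setminus I)\ge(N+3)\tau$. The section $\mathcal H_N$ with indices $|j|\le N$ has spectrum in $[2\gamma_0,2\gamma_1]$. Expanding its inverse in powers of the tridiagonal matrix $\mathrm{Id}-\mathcal H_N/(2\gamma_1)$ shows that the blocks of $\mathcal H_N^{-1}$ decay exponentially away from the diagonal, uniformly in $N$. Truncation adds bounded terms only at $j=\pm N$. Hence $|w_0|\le C\tau+Ce^{-N/C}$.

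For a fixed large $N$, condition \eqref{eq:slow} therefore holds on $I$ shortened by $(N+4)\tau$ at each end. Apply (b) there. On the remaining pieces, \eqref{eq:exp} holds after increasing $C$.
\end{proof}

The next result shows that the reduced equation is again variational.

\begin{theorem}[Removal of the delay]\label{thm:remove}
Assume $(H1)$--$(H3)$. For small $\tau$, the field $F$ of Theorem \ref{thm:ode} can be chosen together with
\begin{itemize}
\item a change of variables $\Phi(t,x,p,z)=(t,X,P,Z)$ near $K$, with $\Phi=\mathrm{id}+O(\tau)$ in $C^k$, and
\item a Lagrangian without delay $\Lambda(t,X,W,Z)$, with $\Lambda=L_0+O(\tau)$ in $C^k$ on its domain,
\end{itemize}
such that $\Phi$ maps the integral curves of $F$ in $K$ exactly onto the solutions in $\Phi(K)$ of the Herglotz equations
\begin{equation}\label{eq:reduced}
\dot X=W,\qquad \dot Z=\Lambda,\qquad P=\Lambda_W,\qquad \dot P=\Lambda_X+\Lambda_ZP .
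\end{equation}
If $n=1$, one can take $X=x$. If $L$ is independent of $t$, or of $z$, then $\Lambda$ is independent of $t$, or of $Z$, respectively.
\end{theorem}

\begin{proof}
Apply Theorem \ref{thm:ode} with $k+4$ in place of $k$, on a larger box which we shrink slightly as needed.

Fix a state $Y$ with time coordinate $t$, and a vector tangent at $Y$ to the slice $t=\mathrm{const}$. Differentiating the flow of $F$ in this direction gives a variation $(\eta,\zeta)$ of the extremal through $Y$. Formula \eqref{eq:alpha} then defines a one-form $\alpha_t$ on the slice. Its integral term is taken over an interval of length $\tau$, so
\[
\alpha_t=\alpha^0+O(\tau)\quad\text{in }C^{k+3},\qquad \alpha^0=dz-p\cdot dx,
\]
jointly in $(t,x,p,z)$. The variation satisfies the linearization of \eqref{eq:z}. By Lemma \ref{lem:memory}, $\lambda\alpha$ is constant along it. Thus the flow of $F$ carries the hyperplane fields $\ker\alpha_t$ into one another.

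We straighten these fields by the proof of Gray's stability theorem \cite[Section 2.2]{Geiges}. The forms $\alpha^s=\alpha^0+s(\alpha_t-\alpha^0)$, $0\le s\le1$, are contact forms for small $\tau$. There is a unique vector field $U_s\in\ker\alpha^s$ with
\[
\iota_{U_s}d\alpha^s=-(\alpha_t-\alpha^0)\quad\text{on }\ker\alpha^s .
\]
It is $O(\tau)$ in $C^{k+2}$, so its flow exists up to $s=1$ on a slightly smaller box. The form $\partial_s\alpha^s+\mathcal L_{U_s}\alpha^s$ is a multiple of $\alpha^s$. Hence the time-one map carries $\ker\alpha^0$ to $\ker\alpha_t$. Let $\Phi$ be its inverse on each slice.

Write $\Phi_*F=(1,W,\Xi,\Lambda)$ in the coordinates $(t,X,P,Z)$. This field is $F_0+O(\tau)$ in $C^k$, and it preserves the kernel of $dZ-P\cdot dX$ on the slices. So there is a function $\nu$ with
\begin{equation}\label{eq:lie}
d\Lambda-\Xi\cdot dX-P\cdot dW=\nu\,(dZ-P\cdot dX)
\end{equation}
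on each slice. The map $(X,P,Z)\mapsto(X,\partial_vL_0(t,X,W,Z),Z)$ is $C^1$-close to the identity on a convex set, and is therefore an embedding. By $(H2)$, we can use $(X,W,Z)$ as coordinates. Comparing coefficients in \eqref{eq:lie} gives
\[
\Lambda_W=P,\qquad \Lambda_Z=\nu,\qquad \Xi=\Lambda_X+\Lambda_ZP .
\]
Thus \eqref{eq:reduced} is exactly the differential equation of $\Phi_*F$. The last component of \eqref{eq:F0} shows that $\Lambda=L_0+O(\tau)$.

If $n=1$, we replace Gray's argument as follows. Write $\alpha_t=c_1\,dz+c_2\,dx+c_3\,dp$, where $c_1=1+O(\tau)$, $c_2=-p+O(\tau)$ and $c_3=O(\tau)$. With $t,x$ fixed, let $Z(t,x,p,z)$ be the value at $p=0$ of the solution of $dz/dp=-c_3/c_1$ through $(p,z)$. Then $\alpha_t=g\,(dZ-P\,dx)$ with $g=1+O(\tau)$ and $P=p+O(\tau)$. Take $\Phi=(t,x,P,Z)$.

Finally, Lemma \ref{lem:reduction}(c) and both constructions of $\Phi$ respect translations in $t$ or $z$ that preserve $L$.
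\end{proof}

We now come to the conservation laws. Let $\sigma\in\R$ and let $\xi(t,x)$ be smooth. Along a trajectory write $\xi(t)=\xi(t,x(t))$, and put
\[
\Delta(t)=\sigma L_t+L_x\cdot\xi(t)+L_v\cdot\dot\xi(t)+L_y\cdot\xi(t-\tau)+L_u\cdot\dot\xi(t-\tau),
\]
with the derivatives of $L$ taken at $[t]$. We say that $L$ is \emph{invariant} under $(\sigma,\xi)$ if $\Delta=0$ along all trajectories. This is the invariance identity of \cite{SMT} for a constant time generator.

\begin{theorem}[DuBois--Reymond condition and Noether's theorem]\label{thm:noether}
In the setting of Theorem \ref{thm:ode}, for each $(\sigma,\xi)$ there is a $C^1$ function of the state
\[
Q(t,x,p,z)=p\cdot\xi+\sigma\bigl(L_0(t,x,V,z)-p\cdot V\bigr)+O(\tau)
\]
such that every extremal covered by part \textup{(b)} or \textup{(c)} of that theorem satisfies
\[
\Bigl|\frac d{dt}\bigl(\lambda Q(Y)\bigr)-\lambda\Delta\Bigr|\le C\lambda\,\omega_I(t)
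\]
almost everywhere. The constants are locally uniform in $t$. For $I=\R$ the error is zero. In that case $(\sigma,\xi)=(1,0)$ gives the DuBois--Reymond condition $\frac d{dt}(\lambda Q)=\lambda L_t$, and $\lambda Q$ is conserved whenever $L$ is invariant under $(\sigma,\xi)$.
\end{theorem}

\begin{proof}
Along the integral curve of $F$ through $Y$, take $\eta=\xi-\sigma\dot x$ and $\zeta=-\sigma\dot z$. Define $Q(Y)=-\alpha$, that is,
\begin{equation}\label{eq:Q}
Q=p\cdot\eta+\sigma L[t]-\int_t^{t+\tau}\frac{\lambda(s)}{\lambda(t)}\bigl(L_y[s]\cdot\eta(s-\tau)+L_u[s]\cdot\dot\eta(s-\tau)\bigr)\,ds .
\end{equation}
This is a $C^1$ function of $Y$ with the stated expansion. Differentiation of \eqref{eq:z} gives $\dot\zeta-L_z\zeta-\sum g_i=-\Delta$. By Lemma \ref{lem:memory}, $\frac d{dt}(\lambda Q)=\lambda\Delta$ along integral curves. Equivalently,
\[
dQ(F)=L_zQ+\Delta,
\]
where $L_z$ and $\Delta$ are evaluated on the integral curve through $Y$.

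For another extremal, evaluating $L_z$ and $\Delta$ on that extremal changes them by $O(\omega_I)$, by \eqref{eq:exp} and \eqref{eq:compare}. Replacing $F(Y)$ by $\dot Y$ causes an error of the same order. Within distance $\tau$ of the ends of $I$ the estimate is trivial.
\end{proof}

\begin{remark}
The extra hypotheses of \cite{SMT} make the integrand in \eqref{eq:Q} vanish. Theorem \ref{thm:noether} keeps the integral and expresses it through the present state.
\end{remark}

\begin{remark}
Hypothesis $(H3)$ cannot be dropped. Let $L=\frac12Av\cdot v+v\cdot Du$, with constant matrices and $A$ symmetric. Suppose that $\mathcal S(\theta)\xi_0=0$ for some $\xi_0\ne0$ and $\theta\in(0,2\pi]$. Every function
\[
x(t)=\operatorname{Re}\sum_{j=0}^nc_j\,\xi_0\,e^{i(\theta+2\pi j)t/\tau}
\]
gives an extremal with $p=0$. The mean of $L$ is half the mean of $p\cdot\dot x$, so it vanishes and $z$ is bounded. There are arbitrarily small nonzero choices with $x(0)=0$ and $z(0)=0$. They have the same state at time $0$ as the zero extremal, so Theorem \ref{thm:ode}(b) fails for every $\tau>0$.
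\end{remark}

\section{Illustrative examples}\label{sec:ex}

\subsection{An explicit reduction}
The example in \cite{SMT} has $L=u^2+z$, so that $\mathcal S=2$. Equations \eqref{eq:EL} give $p=2e^{-\tau}\dot x$ and $\ddot x=\dot x$. Among extremals on $\R$, hypothesis \eqref{eq:extra} admits only constant $x$. For all extremals on $\R$, formula \eqref{eq:alpha} gives
\[
\alpha=dZ-p\,dx,\qquad Z=z+(e^{-\tau}-e^{-2\tau})\dot x^2 .
\]
One finds $\dot Z=e^{-\tau}\dot x^2+Z$, so $\Lambda=e^{-\tau}W^2+Z$. The conserved quantity associated with time translation is $e^{-t}(z-e^{-2\tau}\dot x^2)$.

\subsection{The two-body problem of Wheeler and Feynman}
Consider two point charges in $\R^3$, with masses $m_1,m_2>0$, positions $x_i$ and velocities $v_i$. Let $\kappa\ne0$ be the product of the charges. The small parameter is now $\tau=1/c$, where $c$ is the speed of light.

For $\{i,j\}=\{1,2\}$ and $\varepsilon=\pm\tau$, define the retarded or advanced time $t_*$ by
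\[
t_*=t-\varepsilon|D|,\qquad D=x_i(t)-x_j(t_*).
\]
It is unique when the speeds are bounded by a constant less than $c$. With $\nu=D/|D|$, $u=v_j(t_*)$ and $\dot u=\dot v_j(t_*)$, put
\[
\mathcal E_\varepsilon=\frac{(1-\varepsilon^2|u|^2)(\nu-\varepsilon u)}{(1-\varepsilon\nu\cdot u)^3|D|^2}
+\varepsilon^2\,\frac{\nu\times((\nu-\varepsilon u)\times\dot u)}{(1-\varepsilon\nu\cdot u)^3|D|}.
\]
The equations of motion are
\begin{equation}\label{eq:WF}
\frac d{dt}\frac{m_iv_i}{\sqrt{1-\tau^2|v_i|^2}}
=\frac\kappa2\sum_{\varepsilon=\pm\tau}\bigl(\mathcal E_\varepsilon+\varepsilon\,v_i\times(\nu\times\mathcal E_\varepsilon)\bigr).
\end{equation}

We use two classical facts \cite{Fokker,WF}. First, \eqref{eq:WF} is the condition of stationarity, under compactly supported variations, of $\int(L_1+L_2)\,dt$, where
\begin{equation}\label{eq:Fokker}
L_i=-m_ic^2\sqrt{1-\tau^2|v_i|^2}-\frac\kappa2\,\frac{1-\tau^2v_i\cdot u}{|D|-\tau D\cdot u}
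\end{equation}
is evaluated at the retarded time. Second, each $L_i\,dt$ is a Poincar\'e invariant one-form along the $i$th world line. Thus \eqref{eq:Fokker} is a Lagrangian with delayed positions and velocities, whose delays depend on the trajectory.

Write $r=x_1-x_2$, $w=v_1-v_2$, $M=m_1+m_2$ and $m=m_1m_2/M$. The Newtonian integrals are
\[
P_0=\sum m_iv_i,\qquad E_0=\frac12\sum m_i|v_i|^2+\frac\kappa{|r|},\qquad S_0=m\,r\times w,
\]
and the energy of the relative motion is
\[
h_0=E_0-\frac{|P_0|^2}{2M}=\frac m2|w|^2+\frac\kappa{|r|}.
\]
Call a datum $(x_1,x_2,v_1,v_2)$ \emph{collision free} if $r\ne0$ and either $\kappa>0$ or $S_0\ne0$.

\begin{definition}[Weakly relativistic solution]
Let $0<\beta<1$. A $C^2$ solution of \eqref{eq:WF} on $\R$ is $\beta$-weakly relativistic if its accelerations are bounded and, at all times, $|v_i|\le\beta c$ and $|r|\ge(\beta c)^{-2}$.
\end{definition}

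\begin{theorem}[Weakly relativistic two-body problem]\label{thm:wf}
There is $\beta\in(0,1)$, depending only on $m_1,m_2,\kappa$, with the following properties.
\begin{enumerate}
\item[(a)] For every $c$, two $\beta$-weakly relativistic solutions with the same positions and velocities at one instant coincide.
\end{enumerate}
Let $\mathcal K$ be a compact set of collision free data. There are $c_0,C>0$ such that, for $c\ge c_0$:
\begin{enumerate}
\item[(b)] Every datum in $\mathcal K$ is attained at $t=0$ by a $\beta$-weakly relativistic solution. Along it, $E_0$, $P_0$ and $h_0$ stay within $C/c$ of their initial values for all time.
\item[(c)] If $h_0>0$ on $\mathcal K$, then $|r(t)|\to\infty$ as $t\to\pm\infty$. If $h_0<0$ on $\mathcal K$, then $C^{-1}\le|r(t)|\le C$, and $S_0$ stays within $C/c$ of its initial value for all time.
\item[(d)] Suppose that the Newtonian relative orbits of all data in $\mathcal K$ are noncircular ellipses. If the conserved total momentum of one of these solutions is zero, there are $T>0$ and a rotation $\mathcal R$ such that
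\[
r(t+T)=\mathcal R\,r(t),\qquad v_i(t+T)=\mathcal R\,v_i(t)\qquad(t\in\R).
\]
\end{enumerate}
\end{theorem}

The total momentum in (d) is the Noether charge of spatial translations. It is constructed in Step 3 and equals $P_0+O(1/c)$.

\begin{proof}
\emph{Step 1: reduction.} Fix $r_*,v_*>0$ and consider the region
\[
K_0=\{|r|\ge r_*,\ |v_1|,|v_2|\le v_*\}.
\]
Solving \eqref{eq:WF} for the present acceleration gives
\begin{equation}\label{eq:acc}
\dot v_i=\sum_{\varepsilon=\pm\tau}\Bigl(\frac{f_i(\varepsilon,\nu,v_i,u)}{|D|^2}+\varepsilon^2\,\frac{B_i(\varepsilon,\nu,v_i,u)\,\dot u}{|D|}\Bigr).
\end{equation}
For bounded velocities and small $\varepsilon$, the vectors $f_i$ and matrices $B_i$ are smooth, and $f_i(0,\nu,v_i,u)=\kappa\nu/(2m_i)$.

The delay is unbounded on $K_0$, so we change time. Put $r=e^q\mathbf n$ and $dt=e^q\,ds$, and let primes denote derivatives in $s$. We use $Y=(q,\mathbf n,v_1,v_2)\in\R^{10}$, with
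\begin{equation}\label{eq:kin}
q'=\mathbf n\cdot w/|\mathbf n|^2,\qquad \mathbf n'=w-q'\mathbf n .
\end{equation}
These equations imply $\dot r=w$ and preserve $|\mathbf n|$. Physical states have $|\mathbf n|=1$.

Place the present at $s=0$. The parameter $s_*$ corresponding to $t_*$ solves
\begin{equation}\label{eq:cone}
\int_{s_*}^0e^{q(s)-q(0)}ds=\varepsilon|\hat D|,\qquad
\hat D=(-1)^{i+1}\mathbf n(0)+\int_{s_*}^0e^{q(s)-q(0)}v_j(s)\,ds,
\end{equation}
and $D=e^{q(0)}\hat D$. Equation \eqref{eq:acc} becomes
\begin{equation}\label{eq:scaled}
v_i'(0)=\sum_{\varepsilon=\pm\tau}\Bigl(\frac{e^{-q(0)}f_i}{|\hat D|^2}+\varepsilon^2\,\frac{e^{-q(s_*)}B_i\,v_j'(s_*)}{|\hat D|}\Bigr).
\end{equation}
At $\tau=0$, equations \eqref{eq:kin} and \eqref{eq:scaled} define the rescaled Coulomb field $F_0$. Take
\begin{align*}
K&=\{q\ge\log r_*-1,\ \tfrac34\le|\mathbf n|\le\tfrac32,\ |v_i|\le v_*+1\},\\
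\Omega&=\{q>\log r_*-2,\ \tfrac12<|\mathbf n|<2,\ |v_i|<v_*+2\},
\end{align*}
and cut off $F_0$, in a rotation invariant way, outside a slightly larger set. All its derivatives are then bounded. The system has the form \eqref{eq:abstract} with $A_0=\mathrm{Id}$ and $A_{\pm1}=0$, so $(A1)$ holds.

Let $Y(0)\in\Omega$ and $|e_Y|\le1$. For $|s_*|\le3\tau$, the difference of the two sides of the first equation in \eqref{eq:cone} has derivative $-1+O(\tau)$ in $s_*$. Its absolute value at $s_*=0$ is less than $2\tau$. So there is a unique root in $[-3\tau,3\tau]$, and we take $b_0=3$.

Along the flow of a field $F$ with $\|F-F_0\|_k\le1$, the implicit function theorem shows that $s_*$ and $\hat D-(-1)^{i+1}\mathbf n(0)$ are $O(\tau)$ in $C^k(\Omega)$. The bounds are uniform as $q\to\infty$, because \eqref{eq:cone} involves only differences of $q$. Moreover $v_j'(s_*)$ is a component of $F(\varphi_{s_*}(Y))$, and is bounded in $C^k$. Hence $\|N_F\|_k\le C\tau$, which gives $(A2)$.

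For $Y,\tilde Y$ as in $(A3)$, let $\Gamma=\esssup|Y'-\tilde Y'|$ on the window. The curves, the roots $s_*,\tilde s_*$ and the vectors $\hat D$ differ by $O(\tau\Gamma)$. Since $\tilde Y'$ is uniformly Lipschitz,
\[
|Y'(s_*)-\tilde Y'(\tilde s_*)|\le\Gamma+C|s_*-\tilde s_*|\le C\Gamma .
\]
This difference enters \eqref{eq:scaled} with the factor $\tau^2$, so $(A3)$ follows. Null sets cause no difficulty: along a Lipschitz curve, $s_*$ is a Lipschitz function of the present time $s$ with constant $O(\tau)$, so $s\mapsto s+s_*$ is bi-Lipschitz.

Lemma \ref{lem:reduction}, with $k=4$, gives a rotation invariant field $F=F_0+O(\tau)$. While they lie in the interior of $K$ with their windows, its integral curves yield solutions of \eqref{eq:WF}, on integrating $t'=e^q$ and $\dot x_i=v_i$. These solutions satisfy $|r||\dot v_i|\le C$.

\emph{Step 2: uniqueness.} Consider any solution on $\R$ that stays in $K_0$ and has bounded accelerations. For small $\tau$, both $|D|/|r(t)|$ and $|r(t_*)|/|r(t)|$ lie in $[\frac12,2]$. By \eqref{eq:acc}, the function $\mathcal A(t)=|r(t)|\max_i|\dot v_i(t)|$ satisfies
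\[
\mathcal A(t)\le C+C\tau^2\max\mathcal A(t_*),
\]
where the maximum is over the four light-cone times. After $N$ iterations,
\[
\mathcal A(t)\le2C+(2C\tau^2)^N|r(t)|\max_i\sup|\dot v_i| .
\]
Letting $N\to\infty$ gives $\mathcal A\le2C$. Thus $Y'$ is bounded independently of $\tau$, and \eqref{eq:scaled} gives $e_Y=O(\tau)$. The time $s$ ranges over all of $\R$, because $|r|$ grows at most linearly in $t$. By Lemma \ref{lem:reduction}(b), $Y'=F(Y)$. Hence the positions and velocities at one instant determine the solution.

Take $r_*=v_*=1$, and let $\beta<1$ be a value of $\tau$ for which this argument applies. The scaling
\[
\tilde x=(\beta c)^2x,\qquad \tilde t=(\beta c)^3t
\]
preserves $m_i$ and $\kappa$, replaces $c$ by $1/\beta$, and maps $\beta$-weakly relativistic solutions into this $K_0$. This proves (a).

\emph{Step 3: Noether charges as functions of the state.} Return to general $r_*,v_*$ and to the solutions of Step 1. Let $\theta_i(t)$ be the retarded time in $L_i$. Under a variation $(\eta_1,\eta_2)$,
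\[
\delta\theta_i=-\tau\,\frac{\nu\cdot(\eta_i-\eta_j\circ\theta_i)}{1-\tau\nu\cdot u},\qquad
\delta D=\eta_i-\eta_j\circ\theta_i-u\,\delta\theta_i,\qquad
\delta u=\dot\eta_j\circ\theta_i+\dot u\,\delta\theta_i .
\]
Thus Lemma \ref{lem:memory} applies, with $\lambda=1$ and $\theta_0=\mathrm{id}$. Its coefficients are smooth functions of $(\tau,D,v_i,u,\dot u)$, including at $\tau=0$. The momenta are $p_i=m_iv_i+O(\tau)$.

Let $(\sigma,\xi)$ be the time and space components of a Poincar\'e generator, and let $(\sigma_i,\xi_i)$ be their values on the $i$th world line. For $\eta_i=\xi_i-\sigma_iv_i$, the invariance of $L_i\,dt$ says $\delta L_i=-\frac d{dt}(\sigma_iL_i)$. Taking $\zeta=-\sum\sigma_iL_i$ in Lemma \ref{lem:memory}, we find that
\begin{equation}\label{eq:charge}
\sum_{i=1}^2\Bigl(p_i\cdot\eta_i+\sigma_iL_i-\int_t^{\psi_i(t)}g_i\Bigr)
\end{equation}
is conserved. It is linear in the generator. For a vector $\mathbf e$ and an event $(t_0,x_0)$, we name the charges as follows:
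\[
\begin{array}{ll}
\text{generator }(\sigma,\xi)&\text{charge}\\ \hline
(1,\,0)&-(Mc^2+E)\\
(0,\,\mathbf e)&\mathbf e\cdot P\\
(0,\,\mathbf e\times(x-x_0))&\mathbf e\cdot J\\
(\tau^2\mathbf e\cdot(x-x_0),\ (t-t_0)\mathbf e)&-\mathbf e\cdot G .
\end{array}
\]
Put $M_*=M+\tau^2E$. By linearity, moving the base event from the origin to $(t_0,x_0)$ replaces $J$ by $J-x_0\times P$, and $G$ by $G+t_0P-M_*x_0$. Therefore the conserved vector
\[
S=J-\frac{G\times P}{M_*}
\]
does not depend on the base event. We may evaluate it at time $t$ using the event $(t,x_1(t))$.

The state $Y$ determines the nearby parts of the world lines up to translation. Hence $E,P,S$ are functions of $(r,v_1,v_2)\in K_0$, equivariant under rotations. On a compact subset of $K_0$, the integrals in \eqref{eq:charge} are over intervals of length $O(\tau)$, and are $O(\tau)$ in $C^1$. The remaining terms give, for $t_0=t$ and $x_0=x_1(t)$,
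\[
J=\sum m_i(x_i-x_0)\times v_i+O(\tau),\qquad G=\sum m_i(x_i-x_0)+O(\tau),
\]
and the analogous formulas for $E$ and $P$. Consequently
\begin{equation}\label{eq:close}
(E,P,S)=(E_0,P_0,S_0)+O(\tau)\quad\text{in $C^1$ on compact subsets of }K_0 .
\end{equation}

For $E$ and $P$ we also need an estimate at large distances. Divide lengths and times by the present value of $|r|$. This leaves $c$, the velocities, $E$ and $P$ unchanged. It makes the separation equal to $1$ and replaces $\kappa$ by the bounded number $\kappa/|r|$. The accelerations become $|r|\dot v_i$, which are bounded on the windows. The same estimate therefore gives
\begin{equation}\label{eq:uniform}
|E-E_0|+|P-P_0|\le C\tau\quad\text{on all of }K_0 .
\end{equation}

\emph{Step 4: confinement.} Let $E_1=1+\max_{\mathcal K}E_0$. Put $s_1=\frac12\min_{\mathcal K}|S_0|>0$ if $\kappa<0$, and $s_1=0$ if $\kappa>0$. Choose $r_*$ below all initial separations, and then $v_*$ above all initial speeds, so that
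\[
\frac{s_1^2}{2mr_*^2}+\frac\kappa{r_*}>E_1,\qquad
\frac12\min(m_1,m_2)\,v_*^2-\frac{|\kappa|}{r_*}>E_1 .
\]
These choices do not depend on $c$.

Follow the integral curve of $F$ from a datum in $\mathcal K$, in either direction, and suppose that it reaches the boundary of $K_0$. Up to the first such moment, and for a further $s$-interval of fixed length, it lies in $K$. So $E,P,S$ are conserved up to that moment.

By \eqref{eq:uniform}, $E_0<E_1$ there when $c$ is large. This excludes $|v_i|=v_*$. If $|r|=r_*$, the initial and final states lie in a fixed compact subset of $K_0$. Then \eqref{eq:close} gives $|S_0|\ge s_1$, and so
\[
E_0\ge\frac{|S_0|^2}{2mr_*^2}+\frac\kappa{r_*}>E_1,
\]
a contradiction.

The curve therefore stays in $K_0$ for all $s$. Since $dt/ds\ge r_*$, it gives a solution for all $t$. Its accelerations are bounded, and it is $\beta$-weakly relativistic for large $c$. With \eqref{eq:uniform}, this proves (b).

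If $h_0>0$ on $\mathcal K$, then $F=F_0+O(\tau)$ gives
\[
\frac{d^2}{dt^2}\frac{m|r|^2}2=m|w|^2+\frac\kappa{|r|}+O(\tau)\ge h_0-C\tau .
\]
The right side is bounded below by a positive constant, so $|r|\to\infty$ in both directions. If $h_0<0$ on $\mathcal K$, then $h_0$ stays below a negative constant, and $|r|\le|\kappa|/|h_0|$. Now \eqref{eq:close} applies at all times. This proves (c).

\emph{Step 5: precession.} Let $\mathcal O$ be the open set of $(r,v_1,v_2)\in\R^9$ whose Newtonian relative orbit is a nondegenerate, noncircular ellipse. The map $(E_0,P_0,S_0):\mathcal O\to\R^7$ is a proper submersion onto its open image. Its fibres are the usual Kepler two-tori. Enlarge $K_0$ at the outset, if necessary, so that it contains a compact neighbourhood of the fibres meeting $\mathcal K$. By \eqref{eq:close}, for large $c$ the component $\Sigma$ of the level set of $(E,P,S)$ through our datum is a compact surface in this neighbourhood.

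If $P=0$, rotations about the axis of $S$ preserve $\Sigma$. Their generator commutes with the field $e^{-q}F$, which generates the motion in the time $t$. In the Newtonian problem with $P_0=0$, the two fields are independent at every noncircular state. By compactness they are independent on $\Sigma$ for large $c$.

They therefore define a transitive action of $\R^2$ on the compact connected surface $\Sigma$. Its stabilizer is a lattice, and so contains an element whose time component $T$ is positive. The time-$T$ map on $\Sigma$ is then a rotation. This proves (d).
\end{proof}

\begin{remark}
The reduction alone gives solutions only while they remain in the region where the cutoff is inactive. The conservation laws, expressed as functions of the state, keep them there forever. Theorem \ref{thm:wf} makes no assertion about relativistic speeds, orbits close to collision, or solutions with unbounded accelerations.
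\end{remark}

\end{document}
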